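# On randomly and non-randomly thresholded Hill estimators under perfect tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The joint asymptotic normality of marginal Hill estimators can be proved by replacing each random threshold with the corresponding quantile. Under perfect tail dependence the limit is degenerate, and it does not describe the contrasts on which tests of tail homogeneity rest. We study these contrasts on their own scale. The observations are independent, the margins satisfy a von Mises-type condition, and every estimator uses $k$ top observations and is centred at its average log-excess. Let $D$ be the expected number of observations that exceed the threshold in a first margin but not in a second. When the two components are small displacements of each other and $D\to\infty$, the replacement is valid if and only if $D/\sqrt k\to\infty$. If $D/\sqrt k\to0$, the two versions of the contrast have the same normal limit but are asymptotically independent. We prove a central limit theorem that covers this regime, for arbitrary copulas in any fixed dimension, provided that the empirical covariance stabilises and the standard errors are of larger order than $(\log k)/k$. For pairs, we obtain a confidence interval that is asymptotically valid uniformly over all copulas. Finally, for identical Pareto margins, we show that a limit law of the usual homogeneity statistic that holds for all $k$ with enough discordant exceedances must be $c\chi^2_1$ with $1/2\le c\le1$. Every such $c$ occurs.

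**Keywords** Average excess · Hill estimator · Martingale approximation · Perfect tail dependence · Random threshold · Tail homogeneity

**AMS 2000 Subject Classifications** 62G20 · 62G30 · 62G32 · 60F05

## 1 Introduction and motivation

Neighbouring weather stations, overlapping portfolios and repeated measurements of one loss all produce heavy-tailed variables whose extremes nearly coincide. Before such series are pooled, their tail indices are compared. This is usually done with the marginal Hill (1975) estimators $\widehat\gamma_1,\dots,\widehat\gamma_d$, each computed from the $k$ largest of $n$ observations.

The joint normal limit of these estimators was obtained by Dematteo and Clémençon (2016), Kinsvater et al. (2016) and Hoga (2018). Stupfler (2019) gave a short route to it. If $\widetilde\gamma_j$ is the average log-excess above the true quantile of level $1-k/n$, he showed under a second-order condition that
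$$\widehat\gamma_j=\widetilde\gamma_j+o_{\mathbb P}(1/\sqrt k).\tag{1}$$
The problem is thereby reduced to sums of independent variables. Daouia et al. (2024) extended the joint limit to unequal sample sizes. Chen and Zhou (2024) used the same pseudo-estimators in growing dimension.

All these results work on the scale $1/\sqrt k$ of a single estimator. Under perfect tail dependence, the limiting covariance matrix on that scale has rank one. Corollary 4(i) of Stupfler (2019), which gives a chi-squared test of tail homogeneity, therefore excludes this case, and the test of Daouia et al. (2024) inverts the same matrix. The excluded case is nonetheless natural: it contains two noisy measurements of one heavy-tailed variable.

We ask whether the relationship between random and non-random thresholds survives in the degenerate directions, and whether asymptotic normality survives with it. Sharpening (1) cannot settle this. Its remainder is of Bahadur–Kiefer type (Bahadur 1966; Kiefer 1967), with natural order $k^{-3/4}$, whereas a contrast can be almost as small as $1/k$.

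The two questions have different answers. We assume smooth margins and centre each estimator at its average log-excess. Let $D$ be the expected number of observations that are extreme in the first of two margins only. If the components are small displacements of each other and $D\to\infty$, then $\log(\widehat\gamma_1/\widehat\gamma_2)$ and $\log(\widetilde\gamma_1/\widetilde\gamma_2)$ are both asymptotically normal with standard deviation $\sqrt{2D}/k$. They are asymptotically equivalent exactly when $D/\sqrt k\to\infty$. When $D/\sqrt k\to0$ they are asymptotically independent, and the first is not asymptotically linear (Theorem 3).

A different explanation of normality is therefore needed. We give one by locating the random thresholds in stages, which represents the estimators by a martingale. This yields a joint central limit theorem with no assumption on the copula beyond stability of the empirical covariance (Theorem 1). For pairs we also treat Studentised contrasts without stability (Theorem 2), and we determine how the usual test statistic behaves in the excluded case (Theorem 4).

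The scale $\sqrt D$ is familiar from tagged particles in colliding systems (Harris 1965). In that context, Swanson (2007) conditions on an order statistic and counts the particles that cross it, a device that we use for pairs. Our nested windows resemble those of the selection algorithm of Floyd and Rivest (1975).

Section 2 contains the main results, Section 3 their applications, and Section 4 a discussion. The proofs follow as Supplementary Material.

## 2 Framework and main results

Fix $d\ge2$. For each $n$, let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of a vector $\mathbf X=(X^{(1)},\dots,X^{(d)})$ whose law may depend on $n$. Its marginal distribution functions $F_j$ are continuous, with tail quantile functions $U_j$. Throughout, $k\to\infty$ and $k/n\to0$.

The usual second-order condition does not control the margins below the scale $1/\sqrt k$, so we assume throughout a differentiated version of it.

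**Condition $\mathcal S$.** For each $j$, the function $U_j$ is positive and locally absolutely continuous on $[n/(2k),\infty)$. On this interval
$$\frac{tU_j'(t)}{U_j(t)}=\gamma_j\,(1+\eta_j(t)),\qquad \gamma_j>0,\qquad \sqrt k\,\operatorname{ess\,sup}|\eta_j|=O(1).$$

Write $\log_+=\max(\log,0)$, with value $0$ at nonpositive arguments, and $u_j=U_j(n/k)$. The two estimators and their common target are
$$\widehat\gamma_j=\frac1k\sum_{i=1}^n\log_+\frac{X_i^{(j)}}{X^{(j)}_{n-k,n}},\qquad \widetilde\gamma_j=\frac{\sum_i\log_+(X_i^{(j)}/u_j)}{\sum_i\mathbb 1\{X_i^{(j)}>u_j\}},\qquad a_j=\mathbb E\Big(\log\frac{X^{(j)}}{u_j}\,\Big|\,X^{(j)}>u_j\Big).$$

**Definition 1** The *scaled errors* are $\widehat S_j=k\log(\widehat\gamma_j/a_j)$ and $\widetilde S_j=k\log(\widetilde\gamma_j/a_j)$. The *empirical scores* and their covariance matrix are
$$\widehat\psi_{ij}=\Big(\frac1{\widehat\gamma_j}\log\frac{X_i^{(j)}}{X^{(j)}_{n-k,n}}-1\Big)\mathbb 1\{X_i^{(j)}>X^{(j)}_{n-k,n}\},\qquad \widehat\Omega_{jl}=\sum_{i=1}^n\widehat\psi_{ij}\widehat\psi_{il}.$$

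Let $V_j=n(1-F_j(X^{(j)}))$, which is uniform on $(0,n)$. The influence of one observation on a contrast is measured by
$$\omega(\mathbf V)=\max_j\log_+(k/V_j)-\min_j\log_+(k/V_j).$$
From now on, $L=L_n\in[1,\log k]$ denotes any sequence such that
$$n\,\mathbb E\big(\omega(\mathbf V)^4\,\mathbb 1\{\omega(\mathbf V)>L\}\big)=O(L^4).\tag{2}$$
The left-hand side is at most $dk\int_L^\infty x^4e^{-x}dx$. Hence $L=\log k$ is allowed for every sequence of copulas.

**Theorem 1** *Let $B_n$ be non-random $p\times d$ matrices. Assume either that $\|B_n\|\log k\to0$, or that $B_n\mathbf 1=0$ and $\|B_n\|L\to0$. If $B_n\widehat\Omega B_n^\top$ converges in probability to a non-random matrix $\Sigma$, then*
$$B_n\widehat{\mathbf S}\xrightarrow{d}\mathcal N_p(0,\Sigma).$$

The classical normalisation is $B_n=k^{-1/2}I_d$. Theorem 1 allows each direction its own rate, and it does not require a tail copula to exist.

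For a pair, the stability assumption can be removed. Let $d=2$ and set
$$\widehat\Delta=\widehat S_1-\widehat S_2,\qquad\widetilde\Delta=\widetilde S_1-\widetilde S_2,\qquad\widehat s^{\,2}=\sum_{i=1}^n(\widehat\psi_{i1}-\widehat\psi_{i2})^2.$$
The observed and expected numbers of *discordant exceedances* are
$$\widehat D=\sum_{i=1}^n\mathbb 1\{X_i^{(1)}>X^{(1)}_{n-k,n},\ X_i^{(2)}\le X^{(2)}_{n-k,n}\},\qquad D=D(k),$$
where $D(t)=n\,\mathbb P(V_1<t\le V_2)$. Perfect tail dependence corresponds to $D/k\to0$. Below, $Z_1$ and $Z_2$ are independent standard normal variables.

**Theorem 2** *Let $d=2$, with an arbitrary sequence of copulas.*

(i) *If $\widehat s/(\widehat D^{1/4}+L)\to\infty$ in probability, then $\widehat\Delta/\widehat s\xrightarrow{d}Z_1$.*

(ii) *Let $\widehat\sigma^2=\widehat s^{\,2}+\widehat D^{2/3}+\log^3k$. For every $z>0$,*
$$\limsup_{n\to\infty}\mathbb P(|\widehat\Delta|>z\widehat\sigma)\le\mathbb P(|Z_1|>z).$$

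With $L=\log k$, the quantities in the hypothesis of (i) are all observable. The term $\widehat D^{1/4}$ cannot be dropped.

**Proposition 1** *With Pareto margins, there is a sequence of copulas for which $\widehat D/\sqrt k\to1$ in probability and, with $Z=\sqrt2Z_1$,*
$$k^{-1/8}(\widehat\Delta,\widehat s)\xrightarrow{d}\big(Z+|Z|^{1/2}Z_2,\ (2+|Z|)^{1/2}\big).$$
*The limit of $\widehat\Delta/\widehat s$ is then not standard normal.*

We now compare the two kinds of threshold when one component is a small displacement of the other.

**Condition $\mathcal D$.** One has $D\to\infty$, $D/k\to0$, and $D(t)/D\to1$ whenever $t=k+O(\sqrt k)$. For some constant $K$,
$$|\log(V_1/V_2)|\le KD/k\quad\text{almost surely on }\{\min(V_1,V_2)<2k\}.$$

**Theorem 3** *Let $d=2$ and assume $\mathcal D$. Then $\widehat s^{\,2}/(2D)$ and $\widehat D/D$ tend to $1$ in probability. Both $\widehat\Delta/\sqrt{2D}$ and $\widetilde\Delta/\sqrt{2D}$ are asymptotically standard normal. Moreover:*

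(i) *$\widehat\Delta=\widetilde\Delta+o_{\mathbb P}(\sqrt D)$ if and only if $D/\sqrt k\to\infty$.*

(ii) *If $D/\sqrt k\to0$, then $(\widehat\Delta,\widetilde\Delta)/\sqrt{2D}\xrightarrow{d}(Z_1,Z_2)$.*

(iii) *If $D/\sqrt k\to0$, there are no functions $\zeta_n$ with $\mathbb E\zeta_n(\mathbf X)=0$ and $n\,\mathbb E\zeta_n(\mathbf X)^2=O(1)$ such that*
$$\widehat\Delta/\sqrt{2D}=\sum_{i=1}^n\zeta_n(\mathbf X_i)+o_{\mathbb P}(1).$$

The mechanism is as follows. A contrast is driven by the observations whose two components straddle the threshold, and these lie within about $D$ ranks of it. The random and non-random thresholds are about $\sqrt k$ ranks apart. When $D=o(\sqrt k)$, the two versions are therefore driven by different observations. By (iii), no other choice of independent summands repairs the representation.

## 3 Applications

### 3.1 Noisy measurements of a heavy-tailed variable

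Let $\mathbb P(Y>y)=y^{-1/\gamma}$ for $y\ge1$, and consider the fixed distribution of
$$X^{(j)}=Y+\varepsilon_j,\qquad 1\le j\le d.\tag{3}$$
The errors are independent copies of a bounded, centred, non-degenerate variable, and are independent of $Y$. The margins are identical, so the $a_j$ cancel from all contrasts.

**Corollary 1** *In model (3), let $k/n^{\gamma/(1+\gamma)}\to\infty$ and $k=O(n^{4\gamma/(1+4\gamma)})$. Then $\mathcal S$ holds, and every pair satisfies $\mathcal D$ with*
$$D\sim\gamma^{-1}\,\mathbb E(\varepsilon_1-\varepsilon_2)_+\;k\,(k/n)^\gamma.$$
*With $\Pi=I_d-\mathbf 1\mathbf 1^\top/d$,*
$$\frac k{\sqrt D}\,\Pi\,(\log\widehat\gamma_j)_{1\le j\le d}\xrightarrow{d}\mathcal N_d(0,\Pi).$$
*The equivalence in Theorem 3(i) holds if and only if $k/n^{2\gamma/(1+2\gamma)}\to\infty$. Parts (ii) and (iii) apply if this ratio tends to $0$.*

For $\gamma=1$, the two versions of the contrast are asymptotically independent when $n^{1/2}\ll k\ll n^{2/3}$, and equivalent when $n^{2/3}\ll k\ll n^{4/5}$. In both ranges each margin satisfies the assumptions under which (1) was proved.

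### 3.2 A comparison of tails that is valid for all copulas

**Corollary 2** *Let $d=2$, let the margins satisfy $\mathcal S$, and let $\mathbb P(|Z_1|>z)=\alpha\in(0,1)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\text{copulas}}\ \mathbb P\Big(\Big|\log\frac{\widehat\gamma_1}{\widehat\gamma_2}-\log\frac{a_1}{a_2}\Big|\le\frac{z\widehat\sigma}k\Big)\ge1-\alpha.$$
*The coverage tends to $1-\alpha$ if $\liminf D/k>0$, and also if $\mathcal D$ holds with $D/\log^3k\to\infty$.*

The user therefore need not decide whether the pair belongs to the excluded case. The associated test of $a_1=a_2$ keeps its asymptotic level in either event. Under $\mathcal D$, it detects log-ratios of larger order than $(D+\log^3k)^{1/2}/k$, which is $o(1/\sqrt k)$.

The centring matters at this precision. We have
$$a_j=\gamma_j\Big(1+\frac1k\int_0^k\eta_j(n/v)\,dv\Big).$$
Thus $a_1/a_2=\gamma_1/\gamma_2$ when $\eta_1=\eta_2$, for instance when the two tails agree up to a scale factor and a power. In general the interval is one for $\gamma_1/\gamma_2$ only to the extent that the two relative biases agree on the scale $\widehat\sigma/k$. The usual assumption that each bias is $o(1/\sqrt k)$ does not guarantee this.

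### 3.3 The usual test statistic in the excluded case

With a common $k$, the statistic in Corollary 4(i) of Stupfler (2019) is
$$\Lambda=\frac{k(\widehat\gamma_1-\widehat\gamma_2)^2}{\widehat\gamma_1^2+\widehat\gamma_2^2-2\widehat\gamma_1\widehat\gamma_2\widehat R_k(1,1)}.$$
Here $\widehat R_k$ is the empirical tail copula, so $k\widehat R_k(1,1)=k-\widehat D+O(1)$. In effect, $\Lambda$ estimates the variance of $\widehat\Delta$ by $2\widehat D$ instead of $\widehat s^{\,2}$. To compare the two, put
$$x_t(\mathbf v)=\log_+\frac t{v_1}-\log_+\frac t{v_2},\qquad b_t(\mathbf v)=\mathbb 1\{v_1<t\}-\mathbb 1\{v_2<t\},\qquad\phi_t=x_t-b_t,$$
$$s^2(t)=n\,\mathbb E\phi_t(\mathbf V)^2,\qquad r(p)=\frac{s^2(np)}{2D(np)}.$$
The function $r$ depends on the copula only.

**Theorem 4** *Let $d=2$, and fix a copula with $D(np)>0$ for all small $p>0$.*

(i) *One has $\liminf_{p\to0}r(p)\le1$ and $\limsup_{p\to0}r(p)\ge1/2$.*

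(ii) *Suppose that $a_1=a_2$ and $\widehat D/L^2\to\infty$ in probability. If $r(p)\to c$, then $c\in[1/2,1]$ and $\Lambda\xrightarrow{d}c\chi_1^2$.*

(iii) *Suppose that both margins have the same Pareto law. For every limit point $c\in[0,\infty]$ of $r$ at $0$, there is an intermediate sequence $k$ for which $\widehat D/\log^2k\to\infty$ in probability and $\Lambda\xrightarrow{d}c\chi^2_1$.*

(iv) *Among copulas with perfect tail dependence, every $c\in[1/2,1]$ occurs as $\lim r$. The value $\limsup r=\infty$ also occurs.*

Take identical Pareto margins, and consider the sequences $k$ for which $\widehat D/\log^2k\to\infty$. If $\Lambda$ has the same limit law for all of them, then by (i) and (iii) this law is $c\chi_1^2$ with $1/2\le c\le1$. The usual test is then asymptotically exact or conservative, and overstates the variance by a factor of at most two. By (iii) and (iv), however, there is a fixed distribution with identical Pareto margins and a sequence $k$ for which it rejects with probability tending to one. The test of Corollary 2 remains valid there.

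## 4 Conclusion and discussion

For Hill estimators, asymptotic normality extends well beyond the range in which random thresholds can be replaced by non-random ones. Under small displacements, the replacement needs many more than $\sqrt k$ discordant exceedances, while normality only needs their number to diverge.

Our results concern independent observations, a fixed dimension and a common $k$. When $D$ stays bounded, Corollary 2 gives a valid interval, but we have not identified a limit law. For $d\ge3$, a Bonferroni correction over pairs gives a uniformly valid test. A Studentised joint limit theorem without the stability assumption of Theorem 1 remains open, and Proposition 1 shows that it will need more than large eigenvalues of $\widehat\Omega$. The exponents $2/3$ and $3$ in $\widehat\sigma$ were chosen for convenience, and we have not studied their finite-sample calibration.

## Supplementary Material: proofs

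Let $N=\sum_i\delta_{\mathbf V_i}$, $\nu=\mathbb EN$ and $I=N-\nu$, and write $N(f)=\int f\,dN$. Each margin of $\nu$ is Lebesgue measure on $(0,n)$. Let $C_j(t)=N(v_j<t)$, and let $T_j$ be the $(k+1)$th smallest of $V_{1j},\dots,V_{nj}$. Then $C_j(T_j)=k$, and $(T_j-k)/\sqrt k$ is asymptotically standard normal. We ignore the event that some $T_j$ lies outside $(k/2,2k)$, whose probability vanishes. Put
$$g_{j,t}(\mathbf v)=(\log(k/v_j)-1)\,\mathbb 1\{v_j<t\}.$$
For $t,t'\in[k/2,2k]$, both $|g_{j,t}-\log_+(k/v_j)|$ and $|g_{j,t}-g_{j,t'}|$ are at most $2$.

### A. Reduction to uniform margins

**Lemma 1** *For each $j$,*
$$\widehat S_j=I(g_{j,T_j})+O_{\mathbb P}(1),\qquad\widetilde S_j=I(g_{j,k})+O_{\mathbb P}(1),\qquad\sum_i\big(\widehat\psi_{ij}-g_{j,T_j}(\mathbf V_i)\big)^2=O_{\mathbb P}(1).$$
*Both scaled errors are $O_{\mathbb P}(\sqrt k)$.*

*Proof.* Drop the index $j$. Almost surely $X_i=U(n/V_i)$, so for $t\le2k$,
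$$H(t):=\frac1\gamma\sum_i\log_+\frac{X_i}{U(n/t)}=\int_0^t(1+\eta(n/v))\,C(v)\frac{dv}v.$$
The estimators $\widetilde\gamma$ and $\widehat\gamma$ equal $\gamma H(t)/C(t)$ at $t=k$ and $t=T$ respectively. Also $a/\gamma=\mathbb EH(k)/k=1+\beta/k$, where $\beta=\int_0^k\eta(n/v)\,dv=O(\sqrt k)$.

Let $t\in\{k,T\}$. Both $t-k$ and $C(t)-k$ are $O_{\mathbb P}(\sqrt k)$. Since $\mathbb E\int_0^{2k}|C(v)-v|\,dv/v\le2\sqrt{2k}$, condition $\mathcal S$ gives
$$H(t)=\sum_i\log_+(t/V_i)+\beta+O_{\mathbb P}(1).$$
The sum equals $N(g_t)+C(t)(1+\log(t/k))$, and $\nu(g_t)=t\log(k/t)$. Therefore
$$H(t)-\frac{C(t)a}\gamma=I(g_t)+(C(t)-t)\log\frac tk+\beta\Big(1-\frac{C(t)}k\Big)+O_{\mathbb P}(1)=I(g_t)+O_{\mathbb P}(1).$$

We have $I(g_t)=O_{\mathbb P}(\sqrt k)$, because $\nu(g_k^2)=k$ and $|I(g_T-g_k)|\le2|C(k)-k|+2|T-k|$. Dividing by $C(t)a/\gamma=k+O_{\mathbb P}(\sqrt k)$ and expanding the logarithm proves the statements about the scaled errors.

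Finally, uniformly over the $i$ with $V_i<T$,
$$\widehat\psi_i=(1+O_{\mathbb P}(k^{-1/2}))\log(T/V_i)-1=g_T(V_i)+O_{\mathbb P}(k^{-1/2})(1+|\log(k/V_i)|).$$
The sum of $(1+|\log(k/V_i)|)^2$ over $V_i<2k$ has expectation $O(k)$, which proves the last statement. ∎

### B. Proof of Theorem 1

We use McLeish's (1974) theorem in the following form; see also Hall and Heyde (1980, Theorem 3.2 and the subsequent remarks). If a martingale difference array satisfies $\mathbb E\max_i\xi_{ni}^2\to0$ and $\sum_i\xi_{ni}^2\to\sigma^2$ in probability, with $\sigma^2\geq0$ constant, then $\sum_i\xi_{ni}\xrightarrow{d}\mathcal N(0,\sigma^2)$.

By the Cramér–Wold device, we may take $B_n$ to be a row $w^\top$ and $\Sigma=\sigma^2$. Let $f_{\mathbf t}=\sum_jw_jg_{j,t_j}$. Since $\|w\|\to0$, Lemma 1 gives
$$w^\top\widehat{\mathbf S}=I(f_{\mathbf T})+o_{\mathbb P}(1),\qquad N(f_{\mathbf T}^2)=\sigma^2+o_{\mathbb P}(1).$$

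*Step 1: Poissonisation.* Outside the ignored event, $I(f_{\mathbf T})$ and $N(f_{\mathbf T}^2)$ are determined by the points in $W_0=\{\min_jv_j<2k\}$. The number of these points is binomial with success probability at most $2dk/n$. Its total variation distance from the Poisson law with the same mean is therefore at most $2dk/n\to0$ (Barbour and Hall 1984). We may thus assume that $N$ is a Poisson process on $W_0$ with mean measure $\nu$.

*Step 2: nested windows.* Let $\ell=\min(k^{1/2},\|w\|^{-1/2})\to\infty$ and $h_m=k^{(2/3)^m}$ for $m\ge0$. Let $M$ be the first index with $h_M\le\ell$. Then $h_M>\ell^{2/3}$, and for large $n$ we have $h_{m+1}\le h_m/2$ for all $m<M$.

Start from $t_{1,j}=k$. Given $\mathbf t_m$, define
$$J_{m,j}=[t_{m,j}-h_m,\,t_{m,j}+h_m],\qquad W_m=\{\mathbf v:\ v_j\in J_{m,j}\text{ for some }j\}.$$
For $m<M$, also define
$$A_m=W_{m-1}\setminus W_m,\qquad\xi_{m,j}=I(A_m\cap\{v_j<t_{m,j}\}),\qquad t_{m+1,j}=t_{m,j}-\xi_{m,j}\mathbb 1\{|\xi_{m,j}|\le h_m/2\}.$$
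Finally put $A_M=W_{M-1}$. For each $j$ the intervals $J_{m,j}$ are nested and contained in $(k/2,2k)$. Hence $A_1,\dots,A_M$ partition $W_0$, and $\nu(W_m)\le2dh_m$ for $0\le m\le M$.

Let $\mathcal F_0$ be trivial, and let $\mathcal F_m$ be generated by $\mathcal F_{m-1}$ and the points in $A_m$. Then $\mathbf t_m$, $W_m$ and $A_m$ are determined by $\mathcal F_{m-1}$. A Poisson process has independent restrictions to disjoint sets. By induction, given $\mathcal F_{m-1}$, the restriction of $N$ to $W_{m-1}$ is therefore still Poisson with mean measure $\nu$.

It follows that $\mathbb E\xi_{m,j}^2\le2dh_{m-1}=2dh_m^{3/2}$. By Chebyshev's inequality,
$$\mathbb P\big(|\xi_{m,j}|>h_m/2\text{ for some }m<M\text{ and some }j\big)\le8d^2\sum_{m<M}h_m^{-1/2}=O(\ell^{-1/2}).$$

*Step 3: the last windows contain the thresholds.* Outside the event just bounded, $t_{M,j}=k-\sum_{m<M}\xi_{m,j}$. For $m<M$, the set $A_m$ does not meet $\{v_j\in J_{m,j}\}$. Thus, for $t\in J_{M,j}$,
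$$C_j(t)=t+\sum_{m<M}\xi_{m,j}+I(A_M\cap\{v_j<t\})=k+(t-t_{M,j})+I(A_M\cap\{v_j<t\}).$$
At the endpoints $t=t_{M,j}\pm h_M$, the last term has second moment at most $2dh_M^{3/2}=o(h_M^2)$. With probability tending to one, $C_j$ is therefore below $k$ at the left endpoint and above $k$ at the right one. So $T_j\in J_{M,j}$ for all $j$.

Define $\bar f=\sum_{m\le M}f_{\mathbf t_m}\mathbb 1_{A_m}$. On the event just described,
$$|f_{\mathbf T}-\bar f|\le2\|w\|_1\mathbb 1_{W_M}.$$
Since $\mathbb EN(W_M)=\mathbb E\nu(W_M)\le2d\ell$ and $\ell\|w\|\to0$, we obtain
$$I(f_{\mathbf T})=I(\bar f)+o_{\mathbb P}(1),\qquad N(\bar f^2)=\sigma^2+o_{\mathbb P}(1).$$

*Step 4: the martingale.* If $\sum_jw_j=0$, then $|\bar f|\le\Phi:=\|w\|_1(2+\omega)$. By (2), the largest value of $\Phi$ at a point of $N$ has fourth moment $O(\|w\|^4L^4)$. For general $w$, the same holds with $\max_j\log_+(k/v_j)$ in place of $\omega$ and $\log k$ in place of $L$. Under either hypothesis of the theorem, this largest value tends to $0$ in mean square.

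Partition $W_0$ by a non-random grid of cubes $Q$ of side $\epsilon$. Order the sets $A_m\cap Q$ first by $m$ and then by $Q$. By Step 2, the variables $I(\bar f\mathbb 1_{A_m\cap Q})$ are martingale differences, and their sum is $I(\bar f)$.

Fix $n$ and let $\epsilon\to0$. Then $\max_Q\nu(\Phi\mathbb 1_Q)\to0$, and almost surely each cube eventually contains at most one point. The sum of the squared differences therefore tends to $N(\bar f^2)$. Their largest absolute value tends to the largest value of $|\bar f|$ at a point of $N$. This last convergence also holds in mean square, by domination with $N(\Phi)+\nu(\Phi)$.

Choosing $\epsilon=\epsilon_n$ small enough gives an array that satisfies McLeish's conditions. Hence $I(\bar f)\xrightarrow{d}\mathcal N(0,\sigma^2)$. ∎

### C. Proofs of Theorem 2 and Corollary 2

We return to the original sample, with $d=2$ and $T=T_1$. Let $N'$ be $N$ without the point whose first coordinate is $T$.

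Let $\nu_1$ and $\nu_2$ be the restrictions of $\nu$ to $\{v_1<t\}$ and $\{v_1>t\}$, with masses $|\nu_1|=t$ and $|\nu_2|=n-t$. Given $T=t$, the process $N'$ consists of $k$ points with law $\nu_1/|\nu_1|$ and $n-k-1$ points with law $\nu_2/|\nu_2|$. These points are independent of each other and of the removed point.

All conditional statements below hold for every sequence $t=k+O(\sqrt k)$. They are thus uniform on $|t-k|\le z\sqrt k$ for each $z$, and can be integrated over $T$. The ratios $\theta_1=k/t$ and $\theta_2=(n-k-1)/(n-t)$ are $1+O(k^{-1/2})$. If $\nu(f)=0$, then conditionally
$$\mathbb EN'(f)=(\theta_1-\theta_2)\nu_1(f),\qquad\operatorname{Cov}(N'(f),N'(h))=\sum_{l=1}^2\theta_l\Big(\nu_l(fh)-\frac{\nu_l(f)\nu_l(h)}{|\nu_l|}\Big).\tag{4}$$
Equality of the margins gives $\nu(v_2<t\le v_1)=D(t)$ and $\nu(x_t)=\nu(b_t)=0$. Also $D(t)\le t$ and $|D(t)-D|\le|t-k|$.

**Lemma 2** *Let $\varrho=D(T)^{1/4}+L$.*

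(a) *One has*
$$\widehat\Delta=N'(\phi_T)+O_{\mathbb P}(\varrho),\qquad\widehat s=s(T)(1+o_{\mathbb P}(1))+O_{\mathbb P}(\varrho),\qquad\widehat D^{1/2}=D(T)^{1/2}+O_{\mathbb P}(1).$$

(b) *Given $T=t$, the second moment of $N'(\phi_t)$ is $O(s^2(t))$. If $D/k\to0$ and $s(t)/L\to\infty$, then $N'(\phi_t)/s(t)$ is conditionally asymptotically standard normal.*

*Proof.* Condition on $T=t$ and put $\delta=1+\sqrt{D(t)}=O(\sqrt k)$. Up to one point, the counts $N(v_1<t\le v_2)$ and $N(v_2<t\le v_1)$ are binomial with means $\theta_1D(t)$ and $\theta_2D(t)$. Each is therefore $D(t)+O_{\mathbb P}(\delta)$. Their difference is $k-C_2(t)$, which is thus $O_{\mathbb P}(\delta)$. Moving the second threshold from $t$ to $T_2$ reclassifies exactly $|k-C_2(t)|$ points. Hence $\widehat D=D(t)+O_{\mathbb P}(\delta)$, which is the third claim in (a).

For $y\ge1$, let
$$\Xi_y=\sup_{|v-t|\le y\delta}|C_2(v)-C_2(t)-(v-t)|.$$
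If an independent, identically distributed sample puts $\mu$ points in an interval on average, then the largest absolute centred count over its subintervals has expectation $O(\sqrt\mu)$. This follows by conditioning on the number of points in the interval and applying the Dvoretzky–Kiefer–Wolfowitz inequality. Applied to the two groups of points, it gives
$$\mathbb E\Xi_y\le c\big(\sqrt{y\delta}+y\delta/\sqrt k\big),$$
with $c$ independent of $y$.

If $\Xi_y+|C_2(t)-k|<y\delta$, then $|T_2-t|\le y\delta$. This event has probability arbitrarily close to one for large $y$ and $n$. On it, integration by parts yields
$$|I(g_{2,T_2}-g_{2,t})|\le4\Xi_y=O_{\mathbb P}(\sqrt\delta).$$
We also have $N((g_{2,T_2}-g_{2,t})^2)\le4|C_2(t)-k|=O_{\mathbb P}(\delta)$.

Next, $\phi_t-(g_{1,t}-g_{2,t})=b_t\log(t/k)$. The sum of this function over the sample is $O_{\mathbb P}(1)$, and so is the sum of its square. Since $|\phi_t|\le\omega+4$, condition (2) shows that the removed point contributes $O_{\mathbb P}(L)$ unconditionally. Lemma 1 now gives
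$$\widehat\Delta=N'(\phi_T)+O_{\mathbb P}(\varrho),\qquad\widehat s=N'(\phi_T^2)^{1/2}+O_{\mathbb P}(\varrho).$$

Splitting according to whether $\omega\le L$ and using (2), we find
$$\nu(|\phi_t|^m)=O(L^{m-2}s^2(t)+L^m),\qquad m=3,4.\tag{5}$$
So $N'(\phi_t^2)$ has conditional mean $s^2(t)(1+o(1))$ and variance $O(L^2s^2(t)+L^4)$. This completes (a).

On $\{v_1>t\}$, the function $\phi_t$ vanishes unless $v_2<t$. By the Cauchy–Schwarz inequality,
$$|\nu_1(\phi_t)|=|\nu_2(\phi_t)|\le s(t)\sqrt{D(t)}.$$
By (4), $N'(\phi_t)$ has conditional mean $O(s(t)\sqrt{D(t)/k})$ and variance $s^2(t)\{1+O(k^{-1/2}+D(t)/k)\}$. Lyapunov's theorem and (5) with $m=3$ give (b). ∎

*Proof of Theorem 2.* Passing to subsequences, we may assume that $D/k\to\kappa\in[0,1]$.

Suppose that $\kappa>0$. On $\{v_1<k\le v_2\}$ we have $\phi_k=\log(k/v_1)-1$. For $\epsilon\le1$, the set where $|\log(k/v_1)-1|\le\epsilon$ has $\nu$-measure at most $\epsilon k$. Taking $\epsilon=\kappa/2$ gives $\liminf s^2(k)/k>0$. Also
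$$|s(T)-s(k)|\le\nu((\phi_T-\phi_k)^2)^{1/2}=O_{\mathbb P}(k^{1/4}).$$
By Lemma 2(a), $\widehat s/s(k)\to1$ and $\widehat\sigma/s(k)\to1$ in probability. Theorem 1 with $B_n=(1,-1)/s(k)$ gives both claims.

Suppose that $\kappa=0$. Under the hypothesis of (i), Lemma 2(a) gives $s(T)/\varrho\to\infty$ and $\widehat s/s(T)\to1$ in probability. Then (i) follows from Lemma 2(b).

For (ii), take $L=\log k$ and set $\sigma^2(t)=s^2(t)+D(t)^{2/3}+\log^3k$. Then $(D(t)^{1/4}+L)/\sigma(t)\to0$ uniformly in $t$. By Lemma 2,
$$\widehat\Delta/\widehat\sigma=N'(\phi_T)/\sigma(T)+o_{\mathbb P}(1).$$
Condition on $T=t$, and consider any subsequence along which $s(t)/\sigma(t)\to\lambda\in[0,1]$. By Lemma 2(b), the ratio on the right converges to $\lambda Z_1$; when $\lambda=0$ only the moment bound is needed. Since $\mathbb P(|\lambda Z_1|>z)\le\mathbb P(|Z_1|>z)$, this proves (ii). ∎

*Proof of Corollary 2.* Apply Theorem 2(ii) to copulas that come within $1/n$ of the infimum. In the two cases of exact coverage, $\widehat\sigma/\widehat s\to1$ in probability, by the preceding proof and by Theorem 3 respectively. Theorem 2(i) then applies. ∎

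### D. Proof of Theorem 3

Under $\mathcal D$ we may take $L=1$. For $t\le2k$, the function $x_t$ is bounded by $KD/k$ and supported on a set of $\nu$-measure at most $4k$. Hence $\nu(|x_t|)=O(D)$ and $\nu(x_t^2)=O(D^2/k)=o(D)$. Since $\nu(b_t^2)=2D(t)$, we get $s^2(t)\sim2D$ for $t=k+O(\sqrt k)$. Lemma 2(a) gives the claims about $\widehat s$ and $\widehat D$.

By (4), both $N'(x_T)$ and $N'(x_k)$ are $o_{\mathbb P}(\sqrt D)$. Lemmas 1 and 2 therefore yield
$$(\widehat\Delta,\widetilde\Delta)=-(N'(b_T),N'(b_k))+o_{\mathbb P}(\sqrt D).$$
Given $T=t$, the pair on the right is a sum of independent bounded vectors. By (4), its means are $O(D/\sqrt k)=o(\sqrt D)$, its variances are $2D+o(D)$, and its covariance is $\nu(b_tb_k)+o(D)$. Put $\pi_n(t)=\nu(b_tb_k)/(2D)$. Along any subsequence on which $\pi_n(t)$ converges, the pair divided by $\sqrt{2D}$ is asymptotically normal, with standard margins and correlation $\lim\pi_n(t)$. This proves the marginal limits.

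We have $\nu((b_t-b_k)^2)\le2|t-k|$. So $\pi_n(t)\to1$ if $D/\sqrt k\to\infty$, which proves sufficiency in (i).

On the other hand, $b_tb_k\ne0$ requires both $t$ and $k$ to lie between $v_1$ and $v_2$. By $\mathcal D$,
$$\pi_n(t)=0\quad\text{if }|t-k|>2KD\text{ and }t\le2k.$$
If $D/\sqrt k\to0$, then $|T-k|>2KD$ with probability tending to one, which proves (ii). If $D/\sqrt k$ is bounded along a subsequence, this event has probability bounded away from zero. On it, $(\widehat\Delta-\widetilde\Delta)/\sqrt{2D}$ is conditionally asymptotically $\mathcal N(0,2)$. This proves necessity in (i).

For (iii), regard $\zeta=\zeta_n$ as a function of $\mathbf V$. Put $A=-N'(b_T)/\sqrt{2D}$ and $B=N(\zeta)$, and suppose that $A-B\to0$ in probability. Since $A$ is a normalised sum of conditionally independent bounded variables,
$$\mathbb E(A\mid T)=o_{\mathbb P}(1),\qquad\operatorname{Var}(A\mid T)=1+o_{\mathbb P}(1),\qquad\mathbb E(A^4\mid T)=O_{\mathbb P}(1).$$
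Also $\mathbb E(B^2\mid T)=O_{\mathbb P}(1)$. Uniform integrability gives $\mathbb E(|A-B|^{4/3}\mid T)=o_{\mathbb P}(1)$. By Hölder's inequality, $\operatorname{Cov}(A,B\mid T)\to1$ in probability.

The removed point does not contribute to this covariance. By (4) and the Cauchy–Schwarz inequality,
$$\operatorname{Cov}(A,B\mid T)=O_{\mathbb P}\big(\nu(\zeta^2|b_T|)^{1/2}+\sqrt{D/k}\big).$$
For $\nu$-almost every $\mathbf v$, the set of $t<2k$ with $b_t(\mathbf v)\ne0$ is an interval of length at most $2KD=o(\sqrt k)$. The probability that $T$ falls in such an interval tends to zero uniformly, because $(T-k)/\sqrt k$ has a continuous limit law. By Fubini's theorem, $\nu(\zeta^2|b_T|)=o_{\mathbb P}(1)$. The covariance thus tends to $0$, a contradiction. ∎

### E. Proof of Corollary 1

For large $x$, the common survival function is $\mathbb E(x-\varepsilon_1)^{-1/\gamma}$ and the density is $\gamma^{-1}\mathbb E(x-\varepsilon_1)^{-1/\gamma-1}$. The errors are bounded and centred, so the hazard rate is $(\gamma x)^{-1}(1+O(x^{-2}))$. Hence $U_j(t)\sim t^\gamma$ and $\eta_j(t)=O(t^{-2\gamma})$. The upper bound on $k$ gives $\mathcal S$.

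With $x=U_j(n/t)$ and $t/n\to0$,
$$D(t)=n\,\mathbb P(x-\varepsilon_1<Y\le x-\varepsilon_2)\sim\gamma^{-1}\mathbb E(\varepsilon_1-\varepsilon_2)_+\;t\,(t/n)^\gamma.\tag{6}$$
The bound on the hazard rate also gives
$$|\log(V_1/V_2)|=O((t/n)^\gamma)\quad\text{on }\{\min(V_1,V_2)<t\}.\tag{7}$$
Thus $\mathcal D$ holds for every pair, and $L=1$ is allowed. Since $D/\sqrt k$ is of order $k^{1/2+\gamma}n^{-\gamma}$, the last assertions follow from Theorem 3.

Let $\widehat s_{jl}^{\,2}=\widehat\Omega_{jj}+\widehat\Omega_{ll}-2\widehat\Omega_{jl}$. By Theorem 3,
$$\frac{\Pi\widehat\Omega\Pi}D=-\frac{\Pi\,(\widehat s^{\,2}_{jl})_{j,l}\,\Pi}{2D}\xrightarrow{\mathbb P}-\Pi(\mathbf 1\mathbf 1^\top-I_d)\Pi=\Pi.$$
Theorem 1 with $B_n=\Pi/\sqrt D$ completes the proof. ∎

### F. Proofs of Theorem 4 and Proposition 1

Our examples come from one family of copulas. Given a measurable $q:(0,1/2]\to[0,1]$, let $V_1$ be uniform on $(0,n)$. Set $V_2=n-V_1$ with probability $q(\min(V_1,n-V_1)/n)$, and $V_2=V_1$ otherwise. By symmetry $V_2$ is uniform. For $p<1/2$,
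$$D(np)=n\int_0^pq(v)\,dv,\qquad r(p)=\frac{\int_0^p(\log(p/v)-1)^2q(v)\,dv}{\int_0^pq(v)\,dv}.\tag{8}$$

*Proof of Theorem 4.* (i) For $t=ne^{-u}$, write $b(u)=|b_t(\mathbf V)|$ and $x(u)=|x_t(\mathbf V)|$. Then $x(u)=\int_u^\infty b$ and $\phi_t(\mathbf V)^2=(x(u)-b(u))^2$. Put
$$\delta(u)=\mathbb Eb(u),\qquad J(u)=\mathbb E(x(u)b(u)),\qquad G(u)=\mathbb Ex(u)^2.$$
These functions are continuous, so $r$ is continuous near $0$. From $x(u)^2=2\int_u^\infty xb$ we get $G'=-2J$. Moreover,
$$(r(e^{-u})-1)\,\delta(u)=G(u)-2J(u),\qquad J(u)\le\int_u^\infty\delta,\qquad0<G(u)\le4e^{-u}.\tag{9}$$

Suppose that $r\ge1+\epsilon$ near $0$. For large $u$, (9) gives $(e^uG)'\ge\epsilon e^u\delta>0$. Since $e^uG$ is bounded, $e^u\delta$ is integrable at infinity. Hence $J(u)=o(e^{-u})$, and so $e^uG(u)\to0$. This is impossible for a positive increasing function.

Suppose next that $r\le c$ near $0$, where $0\le c<1/2$. Then $2J-G\ge(1-c)\delta$ for large $u$. Let $H(u)=\int_u^\infty G>0$. Integrating and using (9), we obtain
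$$G-H\ge(1-c)\int_u^\infty\delta\ge(1-c)J.$$
With $y=G/H$ and $\theta=2/(1-c)<4$, this gives
$$y'=y^2-2J/H\ge y^2-\theta y+\theta.$$
The quadratic has negative discriminant, so $y'\ge\epsilon(1+y^2)$ for some $\epsilon>0$. Then $\arctan y$ is unbounded, a contradiction.

(ii) We prove more. If $a_1=a_2$, and if $D(T)/L^2\to\infty$ and $r(T/n)\to c\in[0,\infty]$ in probability, then
$$\Lambda\xrightarrow{d}c\chi_1^2.\tag{10}$$
By Lemma 2(a), the condition on $D(T)$ is equivalent to the same condition on $\widehat D$. So (10) and (i) imply (ii).

By Lemma 1,
$$Q:=\frac{k^2(\widehat\gamma_1-\widehat\gamma_2)^2}{\widehat\gamma_1\widehat\gamma_2}=4k^2\sinh^2\frac{\widehat\Delta}{2k}=\widehat\Delta^2(1+o_{\mathbb P}(1))=O_{\mathbb P}(k).$$
Consequently
$$\Lambda=\frac Q{Q/k+2\widehat D+O(1)}=\frac{\widehat\Delta^2}{2\widehat D}(1+o_{\mathbb P}(1)).$$
Lemma 2(a) gives $\widehat s^{\,2}/(2\widehat D)\to c$ in probability. If $c>0$, Theorem 2(i) applies and yields (10). If $c=0$, Lemma 2 gives $\widehat\Delta=O_{\mathbb P}(s(T)+\varrho)=o_{\mathbb P}(\widehat D^{1/2})$, and (10) again holds.

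(iii) With Pareto margins, $\mathcal S$ holds for every intermediate sequence. Choose $p_m\to0$ with $r(p_m)\to c$. For fixed $m$ and $k=\lfloor np_m\rfloor$, we have $T/n\to p_m$ in probability. Hence $r(T/n)\to r(p_m)$ and $D(T)/\log^2k\to\infty$ in probability. Now let $m=m(n)\to\infty$ slowly enough, and apply (10) with $L=\log k$.

(iv) In (8), tail dependence is perfect as soon as $q(v)\to0$ when $v\to0$. For $q(v)=v^\beta$,
$$r(p)=1-\frac{2\beta}{(1+\beta)^2}.$$
This takes every value in $[1/2,1)$ as $\beta$ ranges over $(0,1]$. In model (3), equations (6) and (7) give $\nu(x_t^2)=o(D(t))$ as $t/n\to0$, so $r(p)\to1$.

Finally, let $p_m=e^{-m^2}$. Take $q(v)=v$ on $\bigcup_{m\ge1}[p_m/2,p_m]$ and $q=0$ elsewhere. Then (8) gives $r(p_m/2)\ge(2m-\log2)^2\to\infty$. ∎

*Proof of Proposition 1.* Let $\epsilon=k^{-1/8}$ and $\mathcal I=[ke^{-1-\epsilon},\,ke^{-1-\epsilon}+\sqrt k]$, and take $q(v)=\mathbb 1\{nv\in\mathcal I\}$. Then $D(t)=\sqrt k$ for $t\in[k/2,2k]$ and large $n$. Lemma 2(a) gives the claim about $\widehat D$.

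Poissonise as in Section B. Let $N_j$ count the points whose $j$th coordinate lies in $\mathcal I$, and put $\Gamma=N_1-N_2$. The $N_j$ are independent Poisson variables with mean $\sqrt k$, so $k^{-1/4}\Gamma\xrightarrow{d}Z$. All other points in $W_0$ lie on the diagonal, where they form an independent unit-rate Poisson process outside $\mathcal I$.

With probability tending to one, $T_j$ lies to the right of $\mathcal I$ and is the $(k+1-N_j)$th diagonal point. Then $T_2-T_1$ has the sign of $\Gamma$. Given $(N_1,N_2)$, its absolute value agrees, outside an event of vanishing probability, with a sum of $|\Gamma|$ independent standard exponential variables.

The function $\log(k/v)-1$ equals $\epsilon+O(k^{-1/2})$ on $\mathcal I$, and $-1+O_{\mathbb P}(k^{-1/2})$ between $T_1$ and $T_2$. Lemma 1 therefore gives
$$\widehat\Delta=\epsilon\Gamma+\{\Gamma-(T_2-T_1)\}+O_{\mathbb P}(1),\qquad\widehat s=\{\epsilon^2(N_1+N_2)+|\Gamma|\}^{1/2}+O_{\mathbb P}(1).$$
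The central limit theorem for the exponential variables yields the stated joint limit. The limit of $\widehat\Delta/\widehat s$ has second moment
$$\mathbb E\frac{Z^2+|Z|}{2+|Z|}=1+\operatorname{Cov}\Big(Z^2,\frac1{2+|Z|}\Big).$$
The covariance is negative, since it pairs a strictly increasing with a strictly decreasing function of $|Z|$. The limit is thus not standard normal. ∎
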